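# Θ(T^{d/(d+4)}) Labels Are Necessary and Sufficient for the Hinge-Loss Bound of Cost-Sensitive Online Active Learning in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online active learners for imbalanced data are often analyzed by bounding their expected weighted mistakes in terms of the squared norm and cumulative hinge loss of an arbitrary linear classifier. The CSOAL algorithm of Zhao and Hoi comes with such a bound, but it may request a constant fraction of the $T$ labels. We determine how many labels the bound requires. Consider unit-norm instances in a fixed dimension $d\ge2$, with a false negative costing $\rho\ge1$ times a false positive. We give a randomized algorithm that satisfies the CSOAL bound on every fixed sequence, with no assumption on the labels, using $O((T/\rho)^{d/(d+4)})$ queries in expectation. For large $T$, every algorithm with such a bound needs this many queries, even on separable data. If the bound is required only for classifiers of norm at most $W$, where $W\ge4\rho d^2$, and the loss coefficient is a constant at least 2, the optimal number is $\Theta((W/\rho)^{d/2}\ln T)$ for sufficiently large $T$. The hidden constants depend on $d$ and on the coefficients of the bound. The algorithm is not designed to be computationally efficient.

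**General Terms:** Theory, Algorithms

**Keywords:** Cost-Sensitive Learning, Online Learning, Active Learning, Label Complexity, Lower Bounds

## 1. INTRODUCTION

A filter for malicious URLs must classify a long stream of instances, and it learns a true label only by paying for an inspection. Positives are rare and costly to miss. Since attackers produce them, one wants a guarantee that assumes no statistical model of the labels.

Zhao and Hoi [19] proposed Cost-Sensitive Online Active Learning (CSOAL) for this task. Let $M_p$ and $M_n$ count false negatives and false positives, and let $\ell_t$ be the hinge loss with margin $\rho$ on positives and margin 1 on negatives. Their Theorem 1 states that, for every sequence and every $\mathbf w\in\mathbb R^d$,

$$\mathbb E[\rho M_p+M_n]\le B\|\mathbf w\|^2+\alpha\sum_{t=1}^T\ell_t(\mathbf w).\tag{1}$$

Here $B=(1+\delta)^2/(4\delta)\ge1$ and $\alpha=C(1+\delta)/\delta>\rho$, where $\delta>0$ is a sampling factor and $C\ge\rho$ is a penalty parameter.

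That analysis does not bound the number of queries. On a sequence that repeats one negative example, CSOAL requests at least $\delta T/(1+\delta)$ labels in expectation. Zhao and Hoi also report good experimental results with $\delta$ decaying like $1/t$, which uses $O(\ln T)$ labels as long as the margins stay away from zero. They give no bound for this variant. So how few labels are compatible with (1)?

We answer this question for unit-norm instances in every fixed dimension $d\ge2$, for all $\rho,B\ge1$. A subscript $d$ means that the hidden constant depends only on $d$.

1. Inequality (1) can be achieved with $\alpha=2\rho/(\rho+1)$ and $O_d\big((T/(B\rho))^{d/(d+4)}\big)$ expected queries (Theorems 1 and 2). Taking $B=1$ gives the bound of [19] for all $\delta$ and $C$ at once.
2. For every $\alpha$ and every $T\ge65d^4B\rho$, inequality (1) requires $\Omega_d\big((T/(B\rho))^{d/(d+4)}\big)$ expected queries (Theorem 3). Thus a logarithmic budget is impossible even in the plane, where the rate is $T^{1/3}$.
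3. Suppose (1) is required only for $\|\mathbf w\|\le W$, where $W\ge4\rho d^2$. For constant $\alpha\ge2$ and sufficiently large $T$, the optimal number of queries is $\Theta_d((W/\rho)^{d/2}\ln T)$ (Theorems 2 and 4).

The proof of Theorem 3 uses only separable sequences. Hence, when all comparators are allowed, tolerating arbitrary label noise costs only a factor depending on $d$.

Section 2 discusses earlier work. Section 3 describes the algorithm, and Section 4 analyzes it. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. RELATED WORK

Our results concern label-efficient online learning, and the proofs draw on active learning and convex geometry.

### 2.1 Label-Efficient Online Learning

Label-efficient prediction was introduced by Helmbold and Panizza [12], and its minimax regret was found by Cesa-Bianchi, Lugosi and Stoltz [6]. The query rule of CSOAL is due to Cesa-Bianchi, Gentile and Zaniboni [5], who showed that it preserves the Perceptron's mistake bound in expectation. Passive-aggressive versions appear in [19, 13]. With a fixed sampling factor, these algorithms make linearly many queries in the worst case. Lowering the sampling rate enlarges the bound, as it also does in the surrogate regret analysis of [16].

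Sublinear label bounds for linear classification are known when the labels follow a stochastic linear model [4, 9]. Other algorithms retain worst-case regret while saving labels on favorable data, for expert advice [3] and for strongly convex losses [17]. Hanneke and Yang [11] study trade-offs between mistakes and queries for general concept classes. Online active regression [7] allows arbitrary labels, but measures the quality of the fitted model rather than the mistakes made along the way.

To our knowledge, no earlier algorithm achieves (1), with coefficients independent of $T$, using $o(T)$ labels on every sequence. This includes the cost-insensitive case $\rho=1$.

### 2.2 Techniques

We use importance weighting as in [1], and query according to disagreement among good hypotheses as in [8]. Choosing the prediction so that a soft minimum pays for either outcome goes back to Vovk [18]. Randomizing to exploit the gap between hinge loss and mistakes is the idea of [15].

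The coloring step in Lemma 4 is the eluder dimension argument of Russo and Van Roy [14]. The cap volumes in Lemma 3 and the paraboloids in Section 5 belong to the classical theory of approximating convex bodies [10, 2], and we claim no novelty for that geometry. The main new step is a sampling rule that attains the geometric count under arbitrary labels, with no extra logarithmic factor and no extra term in (1).

## 3. FRAMEWORK OF LEVEL-SET SAMPLING

### 3.1 Overview

The learner maintains an unbiased estimate $F$ of the right-hand side of (1), suitably rescaled. If every classifier in the level set $\{F<\lambda\}$ confidently predicts the same label, the learner can follow them and query at a rate proportional to $1/\lambda$. We will see that level $\lambda$ produces only $O_d(\lambda^{d/4})$ such queries.

When nearly optimal classifiers disagree, this rate may be too low to pay for the mistakes. The learner then takes a weighted vote. A lopsided vote still permits the low rate. A close vote needs a higher rate, but close votes raise a potential so quickly that they contribute few queries.

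### 3.2 Problem Formulation

Fix $d\ge2$ and $\rho,B\ge1$. A sequence $(\mathbf x_1,y_1),\dots,(\mathbf x_T,y_T)$, with $\mathbf x_t\in\mathbb R^d$, $\|\mathbf x_t\|=1$ and $y_t\in\{-1,+1\}$, is fixed in advance. In round $t$ the learner sees $\mathbf x_t$, predicts $\hat y_t$, and then decides whether to query $y_t$. Both decisions may be randomized. Let $Q$ be the number of queries. Write $(a)_+=\max(0,a)$ and

$$\ell_t(\mathbf w)=\begin{cases}(\rho-\mathbf w\cdot\mathbf x_t)_+&\text{if }y_t=+1,\\(1+\mathbf w\cdot\mathbf x_t)_+&\text{if }y_t=-1.\end{cases}$$

A learner is **$(B,\alpha,W)$-safe** at horizon $T$ if (1) holds on every sequence of length $T$ for all $\|\mathbf w\|\le W$. The case $W=\infty$ is the guarantee of [19].

A change of variables turns the uneven margins into an offset. Put

$$\theta=\frac{\rho-1}{\rho+1},\qquad b=\frac{B(\rho+1)^2}{4\rho},$$

$$\sigma_t(\mathbf v)=\mathbf v\cdot\mathbf x_t-\theta,\qquad h_t(\mathbf v)=(1-y_t\sigma_t(\mathbf v))_+.$$

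Note that $0\le\theta<1$ and $b\ge\max(1,B\rho/4)$.

PROPOSITION 1. *Let $\mathbf v=2\mathbf w/(\rho+1)$. If $\mathbb E[M_p+M_n]\le b\|\mathbf v\|^2+\sum_th_t(\mathbf v)$, then (1) holds for $\mathbf w$ with $\alpha=2\rho/(\rho+1)$.*

PROOF. Substitution gives $h_t(\mathbf v)=2\ell_t(\mathbf w)/(\rho+1)$ for either label, and $\rho b\|\mathbf v\|^2=B\|\mathbf w\|^2$. Multiply the assumed inequality by $\rho$. □

### 3.3 The LSS Algorithm

Choose $\Lambda=\Lambda(d)$ so large that every $Y\ge\Lambda$ satisfies

$$Y\ge1000d,\qquad\ln Y\ge80,\qquad Y^{1/8}\ge2000\,d\ln Y.\tag{2}$$

Let $V=\max\{\sqrt\Lambda,\,2W/(\rho+1)\}$ and $\mathcal B=\{\mathbf v:\|\mathbf v\|\le V\}$, so that $\mathcal B=\mathbb R^d$ when $W=\infty$. All minimizations over $\mathbf v$ are restricted to $\mathcal B$. The *cells* are the nonempty intersections of $\mathcal B$ with the closed cubes of a grid of side $1/(4\sqrt d)$. Each cell has diameter at most $1/4$.

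**State and potential.** The state $F(\mathbf v)$ is $\|\mathbf v\|^2$ plus a nonnegative combination of hinge losses. Let $X=\min F$, attained at $\mathbf v^*$, and let $F_c$ be the minimum of $F$ on cell $c$. When $X\ge\Lambda$, put

$$Y=\min(X,V^2)\ge\Lambda,\qquad p=100\,d\ln Y.$$

Define

$$\Phi(F)=\begin{cases}2X/3&\text{if }X<\Lambda,\\ \big(\sum_cF_c^{-p}\big)^{-1/p}&\text{if }X\ge\Lambda.\end{cases}$$

In the second case, the weights $\pi_c=(\Phi(F)/F_c)^p$ sum to one. We call a cell *near* if $F_c\le1.1X$.

**Quantities computed in round $t$.** For $y\in\{-1,+1\}$, let

$$\lambda_y=\min\{F(\mathbf v):y\sigma_t(\mathbf v)\le3/4\},\qquad\lambda=\max(\lambda_{+1},\lambda_{-1}).$$

These minima exist because $F$ is continuous, $F(\mathbf v)\ge\|\mathbf v\|^2$, and $-2y\mathbf x_t$ is feasible. When $X\ge\Lambda$, also let

$$g_y(c)=\min_{\mathbf v\in c}\min\{2,(1-y\sigma_t(\mathbf v))_+\},\qquad\kappa_y=\sum_{c\text{ near}}\pi_c\,g_y(c).$$

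**Decision rule.** The first applicable case determines the prediction and a step $s_t$.

- **Case 1 (consensus):** $\lambda\ge6X+3$. Predict a label $\hat y$ with $\lambda_{\hat y}=\lambda$, and set $s_t=\lambda/3$.
- **Case 2 (small loss):** $X<\Lambda$. Predict $+1$ with probability $\frac12+\frac23\sigma_t(\mathbf v^*)$ clipped to $[0,1]$, and set $s_t=1$.
- **Case 3 (lopsided vote):** $\kappa_{\hat y}\le Y^{-1/4}$ for some label $\hat y$. Predict $\hat y$, and set $s_t=X/(1000d)$.
- **Case 4 (close vote):** otherwise. Predict $+1$ with probability $\kappa_{-1}/(\kappa_{+1}+\kappa_{-1})$, and set $s_t=XY^{-1/8}$.

In every case $s_t\ge1$.

> **Algorithm 1** Level-Set Sampling (**LSS**)
>
> INPUT: $d$, $\rho$, $B$, and $W\in(0,\infty]$.
>
> INITIALIZATION: $F(\mathbf v)=\|\mathbf v\|^2$.
>
> For $t=1,2,\dots$:
> 1. Receive $\mathbf x_t$. Predict $\hat y_t$ and choose $s_t$ by the decision rule.
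> 2. Draw a fresh Bernoulli variable $Z_t$ with mean $1/(bs_t)$.
> 3. If $Z_t=1$, query $y_t$ and set $F\leftarrow F+s_th_t$.

### 3.4 Time and Space Complexity

LSS does not need to know $T$. Its state is determined by the queried examples and their steps, which amount to $O(dQ)$ real numbers. Cases 1 and 2 require three convex minimizations. Cases 3 and 4 involve a sum over cells, which is a convergent infinite series when $W=\infty$. We treat these quantities as exactly available and make no claim about running time.

## 4. ANALYSIS OF UPPER BOUNDS

We first prove the mistake bound and then count the queries. The following lemma collects the properties of the potential.

LEMMA 1. *For every state, $2X/3\le\Phi(F)\le X$. If $X\ge\Lambda$, then $\Phi(F)\ge0.99X$, and the cells that are not near have total weight at most $1/Y$. If two states satisfy $F'\ge F$, then $\Phi(F')\ge\Phi(F)$.*

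PROOF. Suppose $X\ge\Lambda$. For $r\ge1$, at most $(10\sqrt d\,r)^d$ cells meet the ball of radius $r$ about the origin. Every cell has $F_c\ge X$, and a cell at distance more than $2^j\sqrt X$ from the origin has $F_c\ge4^jX$. Hence

$$\sum_c(X/F_c)^d\le(10\sqrt{dX})^d\Big(1+\sum_{j\ge0}2^{(j+1)d}4^{-jd}\Big)\le(30\sqrt{dX})^d.$$

The sum is also at most the number of cells, which is at most $(10\sqrt d\,V)^d$. By (2),

$$\sum_c(X/F_c)^d\le(30\sqrt{dY})^d\le Y^d.$$

Some cell has $F_c=X$, and $p\ge d$. Therefore

$$X\ge\Phi(F)\ge XY^{-d/p}=e^{-0.01}X\ge0.99X.$$

The cells that are not near have total weight at most $1.1^{d-p}Y^d\le1/Y$.

Finally, $F'\ge F$ implies $\min F'\ge X$. If $X<\Lambda$, monotonicity follows from $\Phi(F')\ge\frac23\min F'$. Otherwise the exponent of $F'$ is at least $p$. Since $\ell_p$ norms decrease with $p$,

$$\Phi(F')\ge\Big(\sum_c(F'_c)^{-p}\Big)^{-1/p}\ge\Phi(F).\tag{3}$$

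□

The next lemma shows that the potential pays for the mistakes, whichever label is revealed.

LEMMA 2. *Let $F$ be the state before round $t$, let $F'=F+s_th_t$, and let $\mu_t$ be the probability that $\hat y_t\ne y_t$ given the past. Then*

$$\Phi(F')-\Phi(F)\ge s_t\mu_t.$$

*In Case 4, also $\Phi(F')-\Phi(F)\ge\frac23XY^{-3/8}$.*

PROOF. Write $s=s_t$, $y=y_t$, $\sigma=\sigma_t$ and $\Delta=\Phi(F')-\Phi(F)$. By Lemma 1, $\Delta\ge0$, so in Cases 1 and 3 we may assume $y=-\hat y$.

*Case 1.* Here $\lambda=3s$ and $s\ge2X$. Every $\mathbf v$ with $F(\mathbf v)<\lambda$ has $\hat y\sigma(\mathbf v)>3/4$, and hence $h_t(\mathbf v)>7/4$. Thus $\min F'\ge\min(3s,X+7s/4)=X+7s/4$. Lemma 1 gives

$$\Delta\ge\tfrac23\big(X+\tfrac74s\big)-X=\tfrac76s-\tfrac13X\ge s.$$

*Case 2.* Let $r=\|\mathbf v-\mathbf v^*\|$. Strong convexity gives $F(\mathbf v)\ge X+r^2$, and we have $h_t(\mathbf v)\ge1-y\sigma(\mathbf v^*)-r$. Since $r^2-r\ge-1/4$ and $F'\ge F$,

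$$\min F'\ge X+\big(\tfrac34-y\sigma(\mathbf v^*)\big)_+.$$

As $\Phi(F)=2X/3$, it follows that $\Delta\ge\big(\frac12-\frac23y\sigma(\mathbf v^*)\big)_+\ge\mu_t$.

For the other two cases we need two facts. At any point, the hinge losses of the two labels, each truncated at 2, sum to 2. Both are 1-Lipschitz in $\mathbf v$, so

$$g_{+1}(c)+g_{-1}(c)\ge7/4.\tag{4}$$

Also, $F'_c\ge F_c+sg_y(c)$. Put $R=\sum_c\pi_c(F'_c/F_c)^{-p}\le1$. By (3),

$$\Delta\ge\Phi(F)\,(R^{-1/p}-1)\ge\frac{0.99X}{p}\ln\frac1R.\tag{5}$$

*Case 3.* By Markov's inequality, the near cells with $g_{\hat y}(c)\ge1/4$ have weight at most $4Y^{-1/4}$. By (4), every other near cell has $g_y(c)\ge3/2$. For such a cell,

$$\frac{F'_c}{F_c}\ge1+\frac{1.5}{1100d}\ge e^{1/(800d)},$$

so $(F'_c/F_c)^{-p}\le Y^{-1/8}$. Consequently

$$R\le Y^{-1/8}+4Y^{-1/4}+Y^{-1}\le6Y^{-1/8}.$$

Since $\ln Y\ge80$, we have $\ln(1/R)\ge0.1025\ln Y$. Now (5) gives $\Delta\ge X/(1000d)=s$.

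*Case 4.* For a near cell, let $u=sg_y(c)/(1.1X)$. Then $F'_c/F_c\ge1+u$, and $pu\le2pY^{-1/8}\le0.1$ by (2). Bernoulli's inequality gives

$$1-(1+u)^{-p}\ge\frac{pu}{1+pu}\ge\frac{pu}{1.1}.$$

Therefore $\ln(1/R)\ge1-R\ge ps\kappa_y/(1.21X)$, and (5) yields $\Delta\ge\frac23s\kappa_y$.

By (4) and Lemma 1, $\kappa_{+1}+\kappa_{-1}\ge\frac74(1-1/Y)\ge\frac32$. Hence

$$\mu_t=\frac{\kappa_y}{\kappa_{+1}+\kappa_{-1}}\le\tfrac23\kappa_y,$$

which proves the first claim. The second follows from $\kappa_y>Y^{-1/4}$. □

THEOREM 1. *For $d\ge2$, $\rho,B\ge1$ and $W\in(0,\infty]$, LSS is $\big(B,\frac{2\rho}{\rho+1},W\big)$-safe at every horizon.*

PROOF. Initially $\Phi=0$. By Lemmas 1 and 2, every run and every $\mathbf v\in\mathcal B$ satisfy

$$\sum_tZ_ts_t\mu_t\le\Phi(F_{\rm final})\le\|\mathbf v\|^2+\sum_tZ_ts_th_t(\mathbf v).$$

Given the past, $s_t$ and $\mu_t$ are determined, and $Z_ts_t$ has mean $1/b$. Taking expectations gives

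$$\mathbb E[M_p+M_n]\le b\|\mathbf v\|^2+\sum_th_t(\mathbf v).$$

If $\|\mathbf w\|\le W$, then $2\mathbf w/(\rho+1)\in\mathcal B$, and Proposition 1 applies. □

To count the queries, we need a geometric fact about hyperplanes that pass close to the origin.

LEMMA 3. *Let $\mathbf v_1,\dots,\mathbf v_m\in\mathbb R^d$ have norm at most $U$, where $U\ge1$. Suppose there are unit vectors $\mathbf u_i$ and numbers $|\beta_i|\le2$ such that*

$$\mathbf u_i\cdot\mathbf v_i\ge\beta_i+\tfrac18,\qquad\mathbf u_i\cdot\mathbf v_j\le\beta_i\quad\text{for all }j>i.$$

*Then $m=O_d(U^{d/2})$.*

PROOF. The points are at mutual distance at least $1/8$, so only $O_d(1)$ of them have $\|\mathbf v_i\|_\infty<1$. Classify the others by the index and sign of a coordinate of largest absolute value, and by the power $r$ of $1.01$ with $r\le\|\mathbf v_i\|_\infty<1.01r$.

Within one class, the points $\mathbf z_i=\mathbf v_i/\|\mathbf v_i\|_\infty$ lie on one facet of $[-1,1]^d$. For $i<j$ in the class,

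$$\mathbf u_i\cdot(\mathbf z_i-\mathbf z_j)\ge\frac1{8.08r}-\frac{0.02}{r}\ge\gamma:=\frac1{10r}.$$

Identify the facet with $[-1,1]^{d-1}$, and replace $\mathbf u_i$ by its normalized projection onto $\mathbb R^{d-1}$. This preserves the inequality. The projection can vanish only for the last index in the class, for which any unit vector will do.

Consider the caps

$$E_i=\{\mathbf z\in\mathbb R^{d-1}:\|\mathbf z-\mathbf z_i\|\le1,\ \mathbf u_i\cdot(\mathbf z-\mathbf z_i)>1-\gamma\}.$$

If $j>i$ and $\|\mathbf z-\mathbf z_j\|\le1$, then $\mathbf u_i\cdot(\mathbf z-\mathbf z_i)\le1-\gamma$. So the caps are disjoint. Each has height $\gamma$ and a $(d-2)$-dimensional base of radius at least $\sqrt\gamma$, and hence has volume $\Omega_d(\gamma^{d/2})$. All of them lie in $[-2,2]^{d-1}$, so the class has $O_d(r^{d/2})$ members. Summing over the $2d$ facets and the powers $1\le r\le U$ proves the lemma. □

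LEMMA 4. *In every run and for every $S\ge1$, the number of queried rounds with $s_t\le S$ is*

$$O_d\big(\min\{S^{d/4},\ V^{d/2}\ln(2S)\}\big).$$

PROOF. *Cases 1–3.* In these cases $\lambda\le7\Lambda s_t$, by the decision rule and (2). Fix $j\ge0$, and consider the group of such queries with $2^j\le s_t<2^{j+1}$.

For each round $t$ in the group, let $\mathbf v_t$ attain $\lambda_{y_t}$. Then $y_t\sigma_t(\mathbf v_t)\le3/4$, and the state before that round satisfies $F(\mathbf v_t)\le14\Lambda2^j$. This has two consequences. First,

$$\|\mathbf v_t\|\le U_j:=\min\{V,\sqrt{14\Lambda2^j}\}.$$

Second, at most $112\Lambda$ earlier rounds $i$ of the group have $h_i(\mathbf v_t)>1/8$, since each contributes more than $2^j/8$ to $F(\mathbf v_t)$.

Color the rounds in order, giving $t$ a color different from those of all such earlier rounds. This uses $O_d(1)$ colors. If $i<t$ have the same color, then $y_i\sigma_i(\mathbf v_t)\ge7/8$. Each color class therefore satisfies Lemma 3 with

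$$\mathbf u_i=-y_i\mathbf x_i,\qquad\beta_i=-\tfrac78-y_i\theta.$$

Thus the group has $O_d(U_j^{d/2})$ members. Summing over $2^j\le S$ gives the claimed bound.

*Case 4.* Here $s_t\ge X^{7/8}$, so $X\le S^{8/7}$. Group these queries by $2^j\le X<2^{j+1}$, and put $Y_j=\min(2^{j+1},V^2)$. Before each query in group $j$, the potential lies in $[0,2^{j+1})$. It never decreases, and by Lemma 2 each query in the group raises it by at least $\frac232^jY_j^{-3/8}$. So the group has at most $1+3Y_j^{3/8}$ members. The total is

$$O\big(\min\{S^{3/7},\ V^{3/4}\ln(2S)\}\big),$$

which is within the claimed bound because $d\ge2$. □

THEOREM 2. *Let $d\ge2$ and $\rho,B\ge1$. On every sequence of length $T$, LSS satisfies $\mathbb E[Q]\le4T/(B\rho)$ and*

$$\mathbb E[Q]=O_d\Big(\big(T/(B\rho)\big)^{d/(d+4)}\Big).$$

*If $W<\infty$, it also satisfies*

$$\mathbb E[Q]=O_d\big((1+W/\rho)^{d/2}\ln(2T)\big).$$

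PROOF. Since $s_t\ge1$, we have $\mathbb E[Q]\le T/b\le4T/(B\rho)$. This also proves the second bound when $T\le b$.

A round with $s_t>S$ is queried with probability less than $1/(bS)$. Lemma 4 therefore gives

$$\mathbb E[Q]\le\frac T{bS}+O_d\big(\min\{S^{d/4},\ V^{d/2}\ln(2S)\}\big).$$

For the second bound with $T>b$, take $S=(T/b)^{4/(d+4)}$. For the third, take $S=T$ and use $V=O_d(1+W/\rho)$. □

**Remarks.** Both performance measures of [19] are affine functions of $\rho M_p+M_n$. Run LSS with $B=1$ and $W=\infty$, and let $T_p,T_n$ be the class sizes.

For $sum=\eta_p\cdot sensitivity+\eta_n\cdot specificity$, with $\eta_p+\eta_n=1$ and $\rho=\frac{\eta_pT_n}{\eta_nT_p}\ge1$, Theorem 1 gives

$$\mathbb E[sum]\ge1-\frac{\eta_n}{T_n}\Big\{\|\mathbf w\|^2+\frac{2\rho}{\rho+1}\sum_t\ell_t(\mathbf w)\Big\}.$$

For $cost=c_pM_p+c_nM_n$, with $\rho=c_p/c_n\ge1$, it gives

$$\mathbb E[cost]\le c_n\Big\{\|\mathbf w\|^2+\frac{2\rho}{\rho+1}\sum_t\ell_t(\mathbf w)\Big\}.$$

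These imply the bounds in Theorems 2 and 3 of [19]. For balanced accuracy with a known ratio $\rho=T_n/T_p\ge1$, we have $T/\rho\le2T_p$. The expected number of queries is then $O_d(T_p^{d/(d+4)})$, however many benign instances arrive.

## 5. ANALYSIS OF LOWER BOUNDS

We now show that the rates in Theorem 2 cannot be improved. The learner may be randomized, may know $T$, and need not use a linear model.

### 5.1 Hard Sequences

The following lemma forces a safe learner to inspect many blocks of an entirely benign sequence.

LEMMA 5. *Consider a sequence of length $T$ with all labels $-1$, on which some $\mathbf w_0$ with $\|\mathbf w_0\|\le W$ has zero loss. Suppose it begins with $m$ blocks, where block $i$ repeats one instance $\mathbf x^{(i)}$ exactly $k_i\ge4B\|\mathbf w_0\|^2$ times. Suppose that for each $i$ some $\mathbf w_i$ with $\|\mathbf w_i\|\le W$ satisfies*

$$\mathbf w_i\cdot\mathbf x^{(i)}\ge\rho,\qquad B\|\mathbf w_i\|^2+\alpha L_i\le\rho k_i/4,$$

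*where $L_i$ is the loss of $\mathbf w_i$ on the first $i-1$ blocks. Then every learner that is $(B,\alpha,W)$-safe at horizon $T$ has $\mathbb E[Q]\ge m/2$ on this sequence.*

PROOF. Fix $i$. Form an altered sequence by keeping the first $i-1$ blocks and presenting $(\mathbf x^{(i)},+1)$ in all remaining rounds. By safety against $\mathbf w_0$, the expected number of false positives on the original sequence is at most $k_i/4$. By safety against $\mathbf w_i$, the expected number of false negatives on the altered sequence is at most $k_i/4$.

Run the learner on both sequences with the same random bits. Let $A$ be the event that the original run makes no query in block $i$. On $A$, the two runs make the same predictions throughout that block. Each of these $k_i$ predictions is a false positive in the original run or a false negative in the altered run. Hence $k_i\Pr(A)\le k_i/2$, so block $i$ contains a query with probability at least $1/2$. Summing over $i$ proves the lemma. □

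We place the instances on a stack of paraboloids. Fix an integer $n\ge1$. For $\mathbf a\in\{1/n,\dots,n/n\}^{d-2}$ and $l\in\{1,\dots,n^2\}$, define

$$\mathbf z_{\mathbf a,l}=\big(\mathbf a,\ l/n^2-\|\mathbf a\|^2,\ 1\big),\qquad\mathbf x_{\mathbf a,l}=\mathbf z_{\mathbf a,l}/\|\mathbf z_{\mathbf a,l}\|,$$

$$\mathbf w_{\mathbf a,l}=\rho d\,\big(4n^2\mathbf a,\ 2n^2,\ 1-2l-2n^2\|\mathbf a\|^2\big),\qquad\mathbf w_0=(0,\dots,0,-d).$$

When $d=2$, $\mathbf a$ is the empty vector. There are $n^d$ instances, and

$$1\le\|\mathbf z_{\mathbf a,l}\|\le d,\qquad\|\mathbf w_{\mathbf a,l}\|\le4\rho d^2n^2,\qquad\mathbf w_0\cdot\mathbf x_{\mathbf a,l}\le-1.$$

Expanding the inner product gives

$$\mathbf w_{\mathbf a,l}\cdot\mathbf z_{\mathbf a',l'}=\rho d\,\big(1+2(l'-l)-2n^2\|\mathbf a-\mathbf a'\|^2\big).$$

In particular, $\mathbf w_{\mathbf a,l}\cdot\mathbf x_{\mathbf a,l}\ge\rho$. The loss of $\mathbf w_{\mathbf a,l}$ on the example $(\mathbf x_{\mathbf a',l'},-1)$ is

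$$\begin{cases}0&\text{if }l'\le l\text{ and }(\mathbf a',l')\ne(\mathbf a,l),\\ \text{at most }2\rho d&\text{if }(\mathbf a',l')=(\mathbf a,l),\\ \text{at most }2\rho dn^2&\text{if }l'>l.\end{cases}\tag{6}$$

A *pass* consists of one negatively labeled block for each instance, in nondecreasing order of $l$. Rounds left over after the last pass repeat any one of these negative examples.

### 5.2 Unrestricted Comparators

THEOREM 3. *Let $d\ge2$, $\rho,B\ge1$, $\alpha\ge0$ and $T\ge65d^4B\rho$. There is a sequence of length $T$, on which a vector of norm $d$ has zero loss, such that every $(B,\alpha,\infty)$-safe learner satisfies*

$$\mathbb E[Q]\ge2^{-d-1}\Big(\frac T{65d^4B\rho}\Big)^{d/(d+4)}.$$

PROOF. Take

$$n=\Big\lfloor\big(T/(65d^4B\rho)\big)^{1/(d+4)}\Big\rfloor,\qquad k=\lceil64B\rho d^4n^4\rceil.$$

Use one pass with blocks of length $k$. It fits because $n^dk\le65B\rho d^4n^{d+4}\le T$. By (6), each $\mathbf w_{\mathbf a,l}$ has zero loss before its own block. Also $B\|\mathbf w_{\mathbf a,l}\|^2\le\rho k/4$ and $4B\|\mathbf w_0\|^2\le k$. Lemma 5 gives $\mathbb E[Q]\ge n^d/2$, and $\lfloor x\rfloor\ge x/2$ for $x\ge1$. □

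**Remarks.** (i) The exponent is unchanged if safety is required only on sequences with prescribed class sizes in a fixed ratio, as for the $sum$ measure. Fix $\rho$ and $B$. Replace $\mathbf w_0$ by $\mathbf w_{\mathbf a,n^2+1}$ for any $\mathbf a$, enlarge $k$ by a constant factor, and fit the pass into $T_n$ rounds. Then $k\le T_p$ for large $T$. Stop the original sequence after the pass, and each altered sequence after its altered block. Complete them to the prescribed sizes with $(\mathbf e_{d-1},+1)$ and $(-\mathbf e_{d-1},-1)$, where $\mathbf e_{d-1}$ is a standard basis vector. All the comparators have zero loss on these two examples, so the proof of Lemma 5 applies.

(ii) If $d\ge1+16\ln T$ and $T\ge201B\rho$, the linear bound $4T/(B\rho)$ is optimal for $W=\infty$ up to an absolute constant. Random sign vectors and Hoeffding's inequality give $T$ unit vectors $\mathbf u_i\in\mathbb R^{d-1}$ with pairwise inner products at most $1/2$. Apply Lemma 5 with $\mathbf x^{(i)}=(\mathbf u_i,1)/\sqrt2$, $\mathbf w_i=\sqrt2\rho(4\mathbf u_i,-3)$, $\mathbf w_0=(\mathbf 0,-\sqrt2)$, and as many blocks of length $\lceil200B\rho\rceil$ as fit.

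### 5.3 Bounded Comparators

When $W$ is finite, one pass forces only a bounded number of queries. However, a classifier that was contradicted long ago can become competitive again, so the learner must keep retesting it.

THEOREM 4. *Let $d\ge2$, $\rho,B\ge1$, $\alpha\ge0$ and $4\rho d^2\le W<\infty$. For every $T\ge T_0(d,\rho,B,\alpha,W)$, there is a sequence of length $T$ on which every $(B,\alpha,W)$-safe learner satisfies*

$$\mathbb E[Q]=\Omega_d\Big((W/\rho)^{d/2}\,\frac{\ln T}{\ln(2+\alpha)}\Big).$$

PROOF. Put

$$n=\Big\lfloor\sqrt{W/(4\rho d^2)}\Big\rfloor,\quad k=\lceil128B\rho d^4n^4\rceil,\quad G=2+\lfloor32\alpha d\rfloor,\quad H=n^{d+2}.$$

All the comparators have norm at most $W$. Use passes $r=0,\dots,P-1$, where the block of $(\mathbf a,l)$ in pass $r$ has length

$$k_{l,r}=k\,G^rH^{n^2-l}.$$

Consider the loss $L$ of $\mathbf w_{\mathbf a,l}$ before its block in pass $r$. By (6), the current pass contributes nothing. In an earlier pass $r'$, its own block contributes at most $2\rho d\,k_{l,r'}$. The blocks with $l'>l$ contribute at most

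$$n^d\cdot2\rho dn^2\cdot k_{l,r'}/H=2\rho d\,k_{l,r'}.$$

Summing over $r'<r$ gives

$$\alpha L\le\frac{4\alpha\rho d\,k_{l,r}}{G-1}\le\frac{\rho k_{l,r}}8.$$

Moreover, $B\|\mathbf w_{\mathbf a,l}\|^2\le\rho k/8$ and $4B\|\mathbf w_0\|^2\le k$. Lemma 5 gives $\mathbb E[Q]\ge Pn^d/2$.

The passes have total length at most $T_1G^P$, where $T_1=n^dkH^{n^2}$. For $T\ge T_0:=(GT_1)^2$, we may take

$$P=\Big\lfloor\frac{\ln(T/T_1)}{\ln G}\Big\rfloor\ge\frac{\ln T}{2\ln G}.$$

Since $n^d=\Omega_d((W/\rho)^{d/2})$ and $\ln G=O_d(\ln(2+\alpha))$, the theorem follows. □

## 6. CONCLUSIONS

We determined the number of labels needed for the worst-case guarantee of cost-sensitive online active learning, for unit-norm instances in fixed dimension $d\ge2$. (i) The guarantee of [19] can be kept with $O_d((T/(B\rho))^{d/(d+4)})$ expected queries under arbitrary labels. (ii) This rate is optimal once $T\ge65d^4B\rho$. (iii) A logarithmic budget becomes possible when the comparators have bounded norm. For $W\ge4\rho d^2$ and constant $\alpha\ge2$, the optimal coefficient of $\ln T$ has order $(W/\rho)^{d/2}$ as $T\to\infty$.

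Our constants are large and grow with $d$. It remains open to find their sharp dependence on the dimension, and to attain these rates with a practical algorithm.
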